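# The Computational Cost of Average Similarity in Decentralized Optimization: Tight Trade-offs and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated-SPDO (Takezawa et al., 2025) saves communication when the local functions are similar on average. It takes $O(\sqrt{L/\mu}\log(1/\epsilon))$ gradient steps, where $L$ is the largest local smoothness constant. Under average similarity, $L$ can be far larger than the smoothness $\ell$ of the objective. We show that the volume growth of the network decides whether $L$ can be replaced by $\ell$.

On rings and tori of dimension at most four, optimal computation and optimal communication are attainable together. In dimension five and above they are not, and we determine the trade-off up to constants. We also determine it up to logarithms on every vertex-transitive graph. On the worst graphs with a given spectral gap, the benefit of similarity disappears once the number of gradient steps falls a constant factor below that of Accelerated-SPDO. The lower bounds hold for all randomized first-order methods.

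## 1. Introduction

In decentralized optimization, $n$ nodes minimize the average $f$ of their local functions $f_i$ by computing gradients and exchanging messages with neighbors. When the $f_i$ are similar, each node can use its own function as a model of $f$ and communicate less often.

Takezawa et al. (2025) showed that similarity is needed only on average. Their method has nearly optimal communication in terms of the average similarity $\delta$. They also observed that its computation matches the single-machine lower bound for $L$-smooth functions.

That lower bound, however, concerns the smoothness $\ell$ of $f$, whereas the method pays for the smoothness $L$ of the $f_i$. Under uniform similarity the two differ by at most $\delta_{\max}$. Under average similarity they can differ by $\sqrt n\,\delta$, so the computation bound can be $n^{1/4}$ times that of centralized accelerated gradient descent. We therefore ask: *can average similarity be exploited at the computational cost of the objective itself?*

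**Table 1.** Complexities in the strongly convex setting, with $N(\lambda)=\sqrt{\lambda/\mu}\,\log(1/\epsilon)$ and spectral gap $1-\rho$. The first two rows omit initialization terms.

| Network | Reference | # Computation $T$ | # Communication $R$ |
|---|---|---|---|
| any | Takezawa et al. (2025) | $O(N(L))$ | $O\big(\frac{N(\delta)}{\sqrt{1-\rho}}\log\frac L\mu\big)$ |
| any | Ye et al. (2023) | $O(N(\ell))$ | $O\big(\frac{N(\ell)}{\sqrt{1-\rho}}\log\frac L\mu\big)$ |
| $\mathbb Z_m^k$, $k\le4$ | **Theorem 3** | $T\ge CN(\ell)$ | $\Theta(mN(\delta))$ |
| $\mathbb Z_m^k$, $k\ge5$ | **Theorem 3** | $CN(\ell)\le T\le cN(L)$ | $\Theta\big(mN(\delta)(\ell/\delta)^{1/2-2/k}\big)$ |
| $\mathbb Z_m^k$, $k\ge5$ | **Theorem 3** | $T\ge CN(L)$ | $\Theta(mN(\delta))$ |
| worst for given $\rho$ | **Theorem 5** | $T\le cN(L)$ | $\Omega\big(\frac{N(\ell)}{\sqrt{1-\rho}}\log\frac{N(L)}T\big)$ |

Our contributions are as follows.

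- We prove a joint lower bound on computation and communication that reflects the geometry of the graph. It needs no span assumption and no limit on message size.
- We match it by merging nearby nodes into clusters. The match is up to constants on tori, where four is the critical dimension, and up to logarithms on all vertex-transitive graphs.
- In terms of the spectral gap alone, we show that the computation of Accelerated-SPDO cannot be improved by more than a constant factor without replacing $\delta$ by $\ell$ in the communication bound.

**Notation:** Norms are Euclidean or spectral. The positive constants $c$ and $C$, and those hidden in $O,\Omega,\Theta$, are absolute. For tori they may depend on the dimension $k$.

## 2. Related Work

**Optimization under Similarity:** Tian et al. (2022) and Khaled and Jin (2023) raised the possibility that saving communication must cost computation. Kovalev et al. (2022) showed that it need not under uniform similarity with a central server. Jiang et al. (2024) and Takezawa et al. (2025) treated average similarity, with computation governed by $L$. The communication lower bounds of Arjevani and Shamir (2015), Scaman et al. (2017) and Tian et al. (2022) hold regardless of computation, so they cannot exhibit a trade-off.

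**Global Smoothness:** Mudag (Ye et al., 2023) has computation governed by $\ell$ but does not exploit similarity. Without similarity, Kovalev et al. (2026) obtained the lower bound $\Omega(N(\ell)\log(L/\ell)/\sqrt{1-\rho})$ on subdivided expanders. Yarmoshik and Klimenko (2026) extended it to time-varying networks, using instances with $\delta$ of order $\sqrt{\ell L}$. Theorem 5 uses the same kind of static graph, but with different functions, for which $\delta/\ell$ can be arbitrarily small. The idea that averaging over a neighborhood improves smoothness appears in Vogels et al. (2022).

**Proof Techniques:** Deriving hard quadratics from best polynomial approximation is classical (Nemirovsky, 1992). To remove the span assumption, we combine Le Cam's contiguity with the Gaussian conditioning argument of Simchowitz et al. (2018). We also use the random distance functions of Bourgain (1985) and the kernel $y^{\mathrm{dist}}$, which Haagerup (1979) used on free groups.

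## 3. Problem Setup

We minimize $f=\frac1n\sum_if_i$ over $\mathbb R^d$ and denote the minimizer by $x^\star$. The $n\ge2$ nodes form a connected graph with distance $\mathrm{dist}$ and diameter $\Delta$.

**Assumption 1 (Local Regularity).** Every $f_i$ is $\mu$-strongly convex and $L$-smooth.

**Assumption 2 (Global Smoothness).** The function $f$ is $\ell$-smooth.

**Assumption 3 (Average Similarity).** With $h_i=f-f_i$, for all $x,y$,
$$\frac1n\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2.$$

Throughout, $0<4\mu\le\delta\le\ell\le L\le\sqrt n\,\delta$ and $0<\epsilon\le e^{-20}$. The upper bound on $L$ is mild. Every $f_i$ is automatically $(\ell+\sqrt n\,\delta)$-smooth, so one may always take either $L\le2\ell$ or $L\le2\sqrt n\,\delta$.

**Definition 1 (Method).** A method runs a prescribed sequence of $T$ computation steps and $R$ communication rounds.

- In a step, every node evaluates $f_i$ and $\nabla f_i$ at up to $q$ points chosen before the step.
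- In a round, every node sends arbitrary messages to its neighbors.

The nodes know the graph and the parameters, share a random seed, and may use any measurable rules. The number $q$ is arbitrary, but $T,R,q$ do not depend on $d$.

**Evaluation Metric:** A method is *$\epsilon$-accurate* if, for every dimension, instance and node $j$, the output $\hat x_j$ satisfies
$$f(\hat x_j)-f(x^\star)\le\tfrac\mu2\epsilon^2\|x^\star\|^2$$
with probability at least $1/2$. Let $R^\star(T)$ be the least $R$ among $\epsilon$-accurate methods with at most $T$ steps. Here $T$ measures parallel time, so a step counts even if some nodes are idle. Rounds used for initialization count toward $R$.

## 4. Clustered Proximal Method

Let $r_\lambda$ be the least integer $r$ such that every ball of radius $r$ contains at least $n\delta^2/\lambda^2$ nodes. For $\lambda\ge\ell$, the average of that many local functions is $2\lambda$-smooth. We partition the graph into clusters of at least this size and run Acc-S-DANE (Jiang et al., 2024) on the cluster averages. All proofs are given in the appendix.

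**Theorem 1.** On every connected graph and for every $\lambda\in[\ell,L]$, there is a deterministic $\epsilon$-accurate method with
$$T=O(N(\lambda)),\qquad R=O\big(\Delta N(\delta)+r_\lambda N(\lambda)\big).$$
There is also one with $T=O(N(L))$ and $R=O(\Delta N(\delta))$. Both use $q=1$ and one vector per message.

## 5. Lower Bound on General Networks

The hard instance is a direct sum of blocks in which node $i$ has Hessian $\lambda w_iw_i^\top+\mu I$. In blocks with $\lambda\le\ell/2$, all the unit vectors $w_i$ coincide. In blocks with larger $\lambda$, the $w_i$ are spread out, so that $f$ stays smooth and the similarity stays small. The next definition makes the two kinds of block hard to separate by communication.

**Definition 2 (Mask).** Let $D,J\ge1$ be integers. A *$p$-mask of range $D/J$* is a symmetric $n\times n$ matrix $G(\omega)$ of real polynomials in $\cos\omega$ such that:

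1. $\deg G_{ij}\le J\,\mathrm{dist}(i,j)$, and $G_{ij}=1$ at $\omega=0$;
2. $0\preceq G(\omega)\preceq2pnI$ whenever $|\cos D\omega|\le1/6$.

In particular $G_{ii}\equiv1$. The mask will be the Gram matrix of the $w_i$.

**Theorem 2.** Let $\lambda_s=4^s\ell$, and let $S\ge0$ satisfy $\lambda_S\le L$. Suppose that for $s=1,\dots,S$ the graph has a $(\delta/\lambda_s)^2$-mask of range $\xi_s$. Then every $\epsilon$-accurate method satisfies
$$\frac T{N(\lambda_S)}+\sum_{s=1}^S\frac R{\xi_sN(\lambda_s)}\ge\frac1{24}.$$

Taking $S=0$ recovers the classical bound $T=\Omega(N(\ell))$.

## 6. Optimal Trade-offs

### 6.1 Complexity Analysis

**Theorem 3 (Tori).** Consider the torus $\mathbb Z_m^k$ with $m\ge3$.

*Dimension $k\le4$:* $R^\star(T)=\Theta(mN(\delta))$ for all $T\ge CN(\ell)$.

*Dimension $k\ge5$:*
$$R^\star(T)=\begin{cases}\Theta\big(mN(\delta)\,(\ell/\delta)^{1/2-2/k}\big)&\text{if }CN(\ell)\le T\le cN(L),\\ \Theta(mN(\delta))&\text{if }T\ge CN(L).\end{cases}$$

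**Theorem 4 (Vertex-transitive Graphs).** For $\Lambda\in[\ell,L]$, let
$$\Phi(\Lambda)=\Delta N(\delta)+\min_{\ell\le\lambda\le\Lambda}r_\lambda N(\lambda).$$
On every vertex-transitive graph,
$$R^\star(CN(\Lambda))\le C\,\Phi(\Lambda),\qquad R^\star(cN(\Lambda))\ge c\,\Phi(\Lambda)/\log^3n.$$

**Theorem 5 (Given Spectral Gap).** Let $0<\gamma\le1/256$ and $4\mu\le\delta\le\ell\le L$. There is a graph of maximum degree three with $n=\Theta(L^2/(\delta^2\sqrt\gamma))$ nodes, carrying a symmetric doubly stochastic gossip matrix with $1-\rho=\gamma$, on which
$$R^\star(T)\ge c\,\frac{N(\ell)}{\sqrt{1-\rho}}\log\frac{N(L)}T\qquad\text{for all }1\le T\le cN(L).$$
On the same graph, $R^\star(CN(\ell))=O\big(N(\ell)\log(2L/\ell)/\sqrt{1-\rho}\big)$.

### 6.2 Discussion

**Why Dimension Four:** On a torus, a cluster that is guaranteed to be $2\ell$-smooth has radius about $m(\delta/\ell)^{2/k}$. It is traversed about $\sqrt{\ell/\delta}$ times for each global average, which costs about $m$ rounds. The global average dominates exactly when $2/k\ge1/2$. Theorem 3 shows that no other use of the network does better.

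**Comparison with Accelerated-SPDO:** On the ring, the topology in the experiments of Takezawa et al., their computation bound improves from $N(L)$ to $N(\ell)$ at no cost in communication. For $k\ge5$, optimal communication requires $\Omega(N(L))$ steps once $\ell/\delta$ exceeds a constant. Raising $T$ from $CN(\ell)$ to $cN(L)$ saves only a constant factor in rounds. A further constant factor in $T$ then saves a polynomial factor.

**Multiple Gossip Steps:** The bound in Theorem 5 does not involve $\delta$. With $\ell=\delta$, it shows that methods with optimal computation need a factor $\log(L/\delta)$ in communication. It makes no claim about this factor for methods that take $CN(L)$ steps.

## 7. Conclusion

The computational cost of exploiting average similarity is set by how quickly balls in the network grow. We determined this cost up to constants on tori and up to $\log^3n$ on vertex-transitive graphs. Theorems 1 and 2 apply to every connected graph, but we have not shown that they match in that generality. The lower bounds also require a sufficiently large $d$, which we have not quantified.

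## A. Technical Lemmas

A *model* consists of symmetric matrices $A_i$ and vectors $b_i$ in some $\mathbb R^M$, with averages $A$ and $b$, such that
$$0\preceq A_i\preceq\tfrac L2I,\qquad A\preceq\tfrac\ell2I,\qquad\tfrac1n\textstyle\sum_i(A_i-A)^2\preceq\tfrac{\delta^2}2I.$$
Its solution is $x^\star=(A+\mu I)^{-1}b$.

Let $\mathcal K_j(t,r)$ be the span of the vectors $A_{i_u}\cdots A_{i_1}b_{i_0}$ with $0\le u\le t$ and
$$\mathrm{dist}(i_0,i_1)+\dots+\mathrm{dist}(i_{u-1},i_u)+\mathrm{dist}(i_u,j)\le r.$$
These spaces increase with $t$ and $r$. For neighbors $i,j$ they satisfy
$$b_j\in\mathcal K_j(0,0),\quad A_j\mathcal K_j(t,r)\subset\mathcal K_j(t+1,r),\quad\mathcal K_i(t,r)\subset\mathcal K_j(t,r+1).\tag{1}$$

**Lemma 1.** Suppose there is an $\epsilon$-accurate method with $T$ steps and $R$ rounds. Then for every model and every $j$, some $x\in\mathcal K_j(T,R)$ satisfies $\|x-x^\star\|\le\epsilon\|x^\star\|$.

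*Proof.* **The random instance.** Fix a small $\eta>0$ and let $d\to\infty$. Let $U\in\mathbb R^{d\times M}$ have independent $\mathcal N(0,1/d)$ entries. Let $Z_1,\dots,Z_n$ be independent matrices from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/d$. Put $H_i=UA_iU^\top+\eta Z_i$ and
$$f_i(x)=\tfrac12x^\top\big(H_i+(\mu+3\eta)I\big)x-\langle Ub_i,x\rangle.$$
In probability, $U^\top U\to I$ and $\|Z_i\|\to2$. Hence Assumptions 1–3 hold with probability tending to one. Evaluating $\nabla f$ at $Ux^\star$ shows that the minimizer $\tilde x$ satisfies
$$\|\tilde x-Ux^\star\|\le6\eta\|x^\star\|/\mu+o(1).\tag{2}$$

Give $Ub_i$ to node $i$ for free, so that its queries amount to products with $H_i$. By Gram–Schmidt and padding, we may assume that it makes exactly $Tq$ orthonormal queries. For a query $z$, let $\Gamma$ project onto the orthogonal complement of that node's earlier queries. Since $H_i$ is symmetric, it suffices to answer with $\Gamma H_iz$.

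Condition on $U$, the seed and all earlier answers at all nodes. By orthogonal invariance and induction on the queries, $\Gamma Z_i\Gamma$ is still a GOE matrix on the range of $\Gamma$. The answer can therefore be generated as
$$\Gamma UA_iU^\top z+\eta d^{-1/2}(\Gamma+zz^\top)^{1/2}g,\tag{3}$$
where $g$ is a fresh standard Gaussian vector. Let $\mathbb P$ be the joint law of $U$, the seed and the answers.

**An ideal oracle.** Let $\Pi=\Pi_i(t,r)$ project onto $\mathcal K_i(t,r)$, where $t$ steps and $r$ rounds have been completed. Define $\mathbb Q$ by replacing $U^\top z$ in (3) with $\Pi U^\top z$.

By (1) and induction, everything node $i$ knows under $\mathbb Q$ is a function of $U\Pi$, the seed and the vectors $g$. It is thus independent of $U(I-\Pi)$. Every vector $z$ with $\|z\|\le1$ that the node computes satisfies
$$\mathbb E_{\mathbb Q}\|(I-\Pi)U^\top z\|^2\le M/d.\tag{4}$$

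**Contiguity.** We claim that $\mathbb Q(E_d)\to0$ implies $\mathbb P(E_d)\to0$. We use induction on the number of answers on which the events $E_d$ depend. This number is at most $nTq$, independently of $d$. With no answers, the two laws agree.

Given the past, including $U$, the next answer is Gaussian under both laws, with the same covariance. The two means are at Mahalanobis distance at most
$$\tau=\sqrt d\,\|U\|\,\|A_i\|\,\|(I-\Pi)U^\top z\|/\eta.$$
By (4), $\tau$ is bounded in probability under $\mathbb Q$. By the induction hypothesis, it is also bounded in probability under $\mathbb P$. Cauchy–Schwarz applied to the likelihood ratio gives
$$\mathbb P(E_d\mid\text{past})\le e^{\tau^2/2}\,\mathbb Q(E_d\mid\text{past})^{1/2}.$$
If $\mathbb Q(E_d)\to0$, the last factor tends to zero in $\mathbb Q$-probability, and hence in $\mathbb P$-probability by the induction hypothesis. Bounded convergence proves the claim.

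**Conclusion.** Take $\Pi=\Pi_j(T,R)$. By (4) and the claim, $\|(I-\Pi)U^\top\hat x_j\|\le o(1)\|\hat x_j\|$ with $\mathbb P$-probability tending to one. With probability at least $1/2-o(1)$, accuracy and strong convexity also give $\|\hat x_j-\tilde x\|\le\epsilon\|\tilde x\|$. Apply $(I-\Pi)U^\top$ to $\hat x_j-Ux^\star$ and use (2) to get
$$\|(I-\Pi)x^\star\|\le(\epsilon+12\eta/\mu)\|x^\star\|.$$
Finally, let $\eta\to0$. ∎

The next lemma uses the standard instance of Arjevani and Shamir (2015) and Scaman et al. (2017).

**Lemma 2.** Suppose that two sets $V_0,V_1$, each with at least $n/20$ nodes, are at distance at least $D>0$. Then every $\epsilon$-accurate method has $R\ge DN(\delta)/20$.

*Proof.* With $x_0=x_{M+1}=0$, define $B_0$ and $B_1$ by
$$x^\top B_ax=\sum_{0\le t\le M,\ t\equiv a\ (\mathrm{mod}\ 2)}(x_t-x_{t+1})^2.$$
Put $A_i=\frac{\delta n}{100|V_a|}B_a$ for $i\in V_a$, and $A_i=0$ elsewhere. Put $b_i=e_1$ for all $i$. This is a model, because $\|A_i\|\le0.4\delta$.

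A product that defines $\mathcal K_j(T,R)$ switches between $V_0$ and $V_1$ at most $R/D$ times. It is therefore supported on the first $R/D+2$ coordinates.

As $M\to\infty$, $x^\star$ converges in norm to a multiple of $(e^{-\beta t})_{t\ge1}$, where $2\cosh\beta=2+100\mu/\delta$. In particular $\beta\le10\sqrt{\mu/\delta}$. Lemma 1 gives $R/D+2\ge N(\delta)/10$, and the result follows because $N(\delta)\ge40$. ∎

## B. Proof of Theorem 1

We use the following guarantee for Acc-S-DANE (Jiang et al., 2024), which is also the case $\rho=0$ of Theorems 5 and 6 in Takezawa et al. (2025). For $\mu$-strongly convex, $L'$-smooth functions with average similarity $\delta\in[\mu,L']$, the method is $\epsilon$-accurate after $O(N(\delta))$ iterations. Each iteration uses $O(1)$ exact averages and $O(\sqrt{L'/\delta})$ gradients of each function.

An exact average takes $2\Delta$ rounds on a breadth-first spanning tree. This proves the second statement.

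For the first, choose a maximal set of centers at pairwise distances greater than $2r_\lambda$. Assign each node to its nearest center, breaking ties by a fixed order. Each cluster contains the ball of radius $r_\lambda$ about its center and has a spanning tree of depth at most $2r_\lambda$.

Let $g_i$ be the average of the $f_j$ over the cluster $V(i)$ of node $i$. The $g_i$ are $\mu$-strongly convex and average to $f$. By Jensen's inequality,
$$\|\nabla(f-g_i)(x)-\nabla(f-g_i)(y)\|^2\le\frac1{|V(i)|}\sum_{j\in V(i)}\|\nabla h_j(x)-\nabla h_j(y)\|^2.$$
Averaging over $i$ shows that the $g_i$ satisfy Assumption 3. Since $|V(i)|\ge n\delta^2/\lambda^2$, the right side is also at most $\lambda^2\|x-y\|^2$. Hence each $g_i$ is $2\lambda$-smooth.

Run Acc-S-DANE on the $g_i$. Nodes in the same cluster have identical iterates, so one gradient of every $g_i$ costs one step and at most $4r_\lambda$ rounds. ∎

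## C. Proof of Theorem 2

**Lemma 3.** Under the hypotheses of Theorem 2, suppose there is an $\epsilon$-accurate method. Then there is a real polynomial $Q$ of degree at most $T$ such that
$$|1-(\lambda+\mu)Q(\lambda)|\le2\epsilon\quad\text{on }[0,\ell/2],$$
$$|\mu Q(\lambda)|\le2e^{3R/\xi_s}\quad\text{on }[\lambda_s/8,\lambda_s/2],\quad s=1,\dots,S.$$

*Proof.* **An approximation problem.** Let $G^s$ be the $s$-th mask, with parameters $D_s,J_s$. Let $\mathcal X$ be the disjoint union of the compact sets $\mathcal X_0=[0,\ell/2]$ and
$$\mathcal X_s=[\lambda_s/8,\lambda_s/2]\times\{\omega\in[0,\pi]:|\cos D_s\omega|\le1/6\}.$$
Each point $z\in\mathcal X$ specifies a number $\lambda$ and a matrix $G$. The matrix is $\mathbf 1\mathbf 1^\top$ on $\mathcal X_0$ and $G^s(\omega)$ on $\mathcal X_s$.

Fix a node $j$. For real coefficients $\alpha$ indexed by the sequences that define $\mathcal K_j(T,R)$, put
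$$Q_\alpha(z)=\sum\alpha_{i_0,\dots,i_u}\,\lambda^u\,G_{ji_u}G_{i_ui_{u-1}}\cdots G_{i_1i_0}.$$
Define $e_\alpha=1-(\lambda+\mu)Q_\alpha$ on $\mathcal X_0$ and $e_\alpha=\epsilon\mu Q_\alpha$ elsewhere. We claim that
$$\kappa:=\min_\alpha\max_{\mathcal X}|e_\alpha|\le2\epsilon.$$

Assume $\kappa>0$. The $e_\alpha$ form a finite-dimensional affine space of continuous functions. By the Hahn–Banach and Carathéodory theorems, there are finitely many points $z$, weights $\nu_z>0$ summing to one, and fixed signs such that $\sum_z\pm\nu_ze_\alpha(z)=\kappa$ for every $\alpha$. Hence
$$\sum_z\nu_ze_\alpha(z)^2\ge\kappa^2\quad\text{for every }\alpha.\tag{5}$$

**The model.** Take one block for each of these points. In the block of $z$, choose unit vectors $w_i$ with Gram matrix $G$, and set
$$A_i=\lambda w_iw_i^\top,\qquad b_i=\beta_z\sqrt{\nu_z}\,w_i,$$
where $\beta_z=\lambda+\mu$ on $\mathcal X_0$ and $\beta_z=\epsilon\mu$ elsewhere.

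In every block, $0\preceq A_i\preceq\frac L2I$. In a block from $\mathcal X_0$, the $A_i$ coincide and have norm at most $\ell/2$. In a block from $\mathcal X_s$ with $s\ge1$,
$$\Big\|\frac1n\sum_iw_iw_i^\top\Big\|=\frac{\|G\|}n\le\frac{2\delta^2}{\lambda_s^2}.$$
This gives $\frac1n\sum_iA_i^2\preceq\frac{\delta^2}2I$ and $\|A\|\le\delta^2/\lambda_s\le\ell/2$. So the direct sum is a model.

The block $x^\star_z$ of its solution equals $\sqrt{\nu_z}\,w_j$ for $z\in\mathcal X_0$, and has norm at most $\epsilon\sqrt{\nu_z}$ otherwise. Thus $\|x^\star\|\le1$.

A vector $x\in\mathcal K_j(T,R)$ with coefficients $\alpha$ has $\langle w_j,x_z\rangle=\beta_z\sqrt{\nu_z}\,Q_\alpha(z)$. In every block, therefore,
$$\sqrt{\nu_z}\,|e_\alpha(z)|\le\|x_z-x^\star_z\|+\epsilon\sqrt{\nu_z}.$$
By (5) and the triangle inequality, $\kappa\le\|x-x^\star\|+\epsilon$. Lemma 1 now gives $\kappa\le2\epsilon$.

**Extrapolation.** Take an optimal $\alpha$ and let $Q(\lambda)=\sum\alpha_{i_0,\dots,i_u}\lambda^u$. The first conclusion is immediate.

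For the second, fix $s$ and $\lambda\in[\lambda_s/8,\lambda_s/2]$. By Definition 2, $\mu Q_\alpha(\lambda,\omega)=\psi(\cos\omega)$ for a polynomial $\psi$ of degree at most $J_sR$, with $\psi(1)=\mu Q(\lambda)$. Let $\mathsf T$ be the Chebyshev polynomial of degree $D_s$. We have shown that $|\psi|\le2$ on
$$E=\mathsf T^{-1}([-1/6,1/6])\subset[-1,1].$$
The Green function of $E$ with pole at infinity is $g_E(x)=g_{[-1,1]}(6\mathsf T(x))/D_s$. Hence $g_E(1)=\operatorname{arcosh}(6)/D_s\le3/D_s$. The Bernstein–Walsh inequality,
$$|\psi(x)|\le e^{g_E(x)\deg\psi}\max_E|\psi|,$$
gives $|\psi(1)|\le2e^{3R/\xi_s}$. ∎

*Proof of Theorem 2.* Let $P(\lambda)=1-(\lambda+\mu)Q(\lambda)$, so that $P(-\mu)=1$. Put $\Lambda=\lambda_S/2$ and $y=\operatorname{arsinh}\sqrt{\mu/\Lambda}\le\sqrt{\mu/\Lambda}$.

The function $F(t)=e^{2\mathrm i(T+1)t}P(\Lambda\sin^2t)$ is a polynomial in $e^{2\mathrm it}$. It is therefore bounded and analytic in the upper half-plane, and $F(\mathrm iy)=e^{-2(T+1)y}$. Poisson's inequality for $\log|F|$ gives
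$$-2(T+1)y\le\mathbb E\log|P(\zeta)|,\qquad\zeta=\Lambda\sin^2(yX),$$
where $X$ is a standard Cauchy variable.

Since $\zeta\le\mu X^2$, we have
$$\Pr(\zeta\le\ell/2)\ge\tfrac12,\qquad\Pr(\zeta\ge\lambda_s/8)\le2\sqrt{\mu/\lambda_s}.$$
When $\zeta\in[\lambda_s/8,\lambda_s/2]$, Lemma 3 gives $|P(\zeta)|\le3(1+X^2)e^{3R/\xi_s}$. Using $\mathbb E\log(1+X^2)=\log4$, we obtain
$$\frac12\log\frac1{2\epsilon}\le2(T+1)\sqrt{\frac{2\mu}{\lambda_S}}+\log12+6\sum_s\frac R{\xi_s}\sqrt{\frac\mu{\lambda_s}}.$$
The terms free of $T$, $R$ and $\epsilon$ total at most $\frac12\log2+\sqrt2+\log12<5\le\frac14\log(1/\epsilon)$. Dividing by $\log(1/\epsilon)$ completes the proof. ∎

## D. Proof of Theorem 3

**Lemma 4.** Let $\{\phi\}$ be a finite family of integer-valued functions on the nodes with $\sum_\phi|\phi(i)-\phi(j)|\le J\,\mathrm{dist}(i,j)$. Let $X_{ij}$ count the functions with $|\phi(i)-\phi(j)|=D$. If $\sum_j6^{-X_{ij}}\le2pn$ for every $i$, then there is a $p$-mask of range $D/J$.

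*Proof.* Take $G_{ij}(\omega)=\prod_\phi\cos\big(\omega(\phi(i)-\phi(j))\big)$. Property 1 is clear. The matrix is an entrywise product of Gram matrices, so it is positive semidefinite. When $|\cos D\omega|\le1/6$, its absolute row sums are at most $2pn$. ∎

*Proof of Theorem 3.* We have $\Delta\le km$. A ball of radius $kmp^{1/k}$ contains a cube of side $\lceil mp^{1/k}\rceil$, so $r_\ell\le km(\delta/\ell)^{2/k}$. Theorem 1 gives all the upper bounds.

For $x\in\{0,\dots,m-1\}$, write $|x|=\min(x,m-x)$. Lemma 2, applied to $\{i:|i_1|\le m/8\}$ and $\{i:|i_1|\ge m/4\}$, gives $R=\Omega(mN(\delta))$ for every $T$.

It remains to treat $k\ge5$ and $CN(\ell)\le T\le cN(L)$. Use Lemma 4 with $J=1$ and
$$\phi_{a,b}(i)=\min\{D,(|i_a|-bD)_+\},\qquad1\le a\le k,\quad0\le b\le m.$$
If $|i_a|$ and $|j_a|$ differ by $u$, coordinate $a$ contributes at least $(\lfloor u/D\rfloor-1)_+$ to $X_{ij}$. For given $i_a$ and $u$, there are at most four such $j_a$. Hence
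$$\sum_j6^{-X_{ij}}\le\big(4D(2+\tfrac15)\big)^k\le(9D)^k.$$
For $pn\ge9^k$, the choice $D=\lfloor mp^{1/k}/9\rfloor$ gives a $p$-mask of range at least $mp^{1/k}/18$.

Choose $c$ small enough that the range of $T$ forces $L\ge3^k\ell$. Let $S$ be maximal with $\lambda_S\le3^{-k}L$. Since $L\le\sqrt n\,\delta$, the masks required by Theorem 2 exist, and
$$\xi_sN(\lambda_s)\ge\tfrac m{18}N(\delta)\,(4^s\ell/\delta)^{1/2-2/k}.$$
For small $c$, we also have $T/N(\lambda_S)\le1/48$. The exponent $1/2-2/k$ is positive, so the sum in Theorem 2 is bounded by a convergent geometric series. This gives $R=\Omega\big(mN(\delta)(\ell/\delta)^{1/2-2/k}\big)$. ∎

## E. Proof of Theorem 4

Let $K=\lceil\log_2n\rceil$, and let $v(r)$ be the common size of the balls of radius $r$.

**Lemma 5.** Let $r>2K$ be an integer and $D=\lfloor(r-1)/(2K)\rfloor\ge r/(6K)$. There is a random 1-Lipschitz integer-valued function $\phi$ such that
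$$\Pr(\phi(i)=0,\ \phi(j)=D)\ge1/10\quad\text{whenever }\mathrm{dist}(i,j)\ge r.$$

*Proof.* Some $a\in\{0,D,\dots,(K-1)D\}$ satisfies $v(a+D)\le2v(a)$, since otherwise $v(KD)>n$. Put each node in a set $Y$ independently with probability $1/(4v(a))$, and let
$$\phi(i)=\min\{D,(\mathrm{dist}(i,Y)-a)_+\}.$$
The set $Y$ meets the ball of radius $a$ about $i$ with probability at least $1-e^{-1/4}\ge1/5$. It misses the ball of radius $a+D$ about $j$ with probability at least $1/2$. The two balls are disjoint, so these events are independent. ∎

*Proof of Theorem 4.* The upper bound is Theorem 1. For the lower bound, we treat the two terms of $\Phi$ separately.

**First term.** Let $r$ be minimal with $v(r)>n/2$. Then $\Delta\le2r$, and at least $n^2/2$ ordered pairs are at distance at least $r$.

If $r>2K$, some outcome in Lemma 5 has $|\phi^{-1}(0)|\,|\phi^{-1}(D)|\ge n^2/20$. These two sets have at least $n/20$ nodes each and are at distance at least $D$. If $r\le2K$, split the nodes into two nearly equal sets, which are at distance one. In both cases, Lemma 2 gives $R\ge c\Delta N(\delta)/K$.

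**Second term.** Let $\lambda\in[\ell,L]$, $p=\delta^2/\lambda^2\ge1/n$ and $r=r_\lambda$. We construct a $p$-mask of range at least $r/(144K^2)$.

If $r\le2K$, take $D=1$, $J=2K$ and $G_{ij}=\cos^{2K}\omega$ for $i\ne j$. Then $0\preceq G\preceq2I$ whenever $|\cos\omega|\le1/6$.

If $r>2K$, take $J=24K$ independent functions from Lemma 5. For pairs at distance at least $r$,
$$\mathbb E\,6^{-X_{ij}}\le(11/12)^J\le n^{-2}.$$
Some outcome therefore has $\sum_j6^{-X_{ij}}\le v(r-1)+1\le2pn$ for every $i$, and Lemma 4 applies.

Now let $S$ be maximal with $\lambda_S\le\Lambda$. Then $S\le K$, and $T\le N(\Lambda)/96$ implies $T/N(\lambda_S)\le1/48$. By Theorem 2, some $s\ge1$ satisfies
$$R\ge\frac{\xi_sN(\lambda_s)}{48K}\ge\frac{c\,r_{\lambda_s}N(\lambda_s)}{K^3}.\qquad∎$$

## F. Proof of Theorem 5

### F.1 The Graph

By Marcus et al. (2015), repeated 2-lifts of $K_{3,3}$ give 3-regular bipartite graphs on $6\cdot2^a$ vertices, for every $a\ge0$, with Laplacian gap at least $3-2\sqrt2>1/6$. Take such a graph $H$ with between $6L^2/\delta^2$ and $12L^2/\delta^2$ vertices. Replace each edge by a path of $D=\lfloor1/(16\sqrt\gamma)\rfloor$ edges. The new graph has $D|H|\le n\le\frac32D|H|$ nodes.

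Let $\phi$ be a function on the nodes with mean zero over the vertices of $H$. Let $\mathcal E$ be the sum of its squared differences over all edges, and $\mathcal E_{uv}$ the part from the path $uv$. The gap of $H$ and Cauchy–Schwarz give $\sum_{u\in H}\phi_u^2\le6D\mathcal E$. A node $i$ on the path $uv$ has $\phi_i^2\le2\phi_u^2+2D\mathcal E_{uv}$. Summing gives $\sum_i\phi_i^2\le38D^2\mathcal E$.

The Laplacian $\mathcal L$ therefore has gap $\gamma'\ge1/(38D^2)\ge6\gamma$. Since $\|\mathcal L\|\le6$, the matrix $W=I-(\gamma/\gamma')\mathcal L$ is a gossip matrix with $1-\rho=\gamma$.

**Lemma 6.** This graph has a $(\delta/L)^2$-mask of range $D$.

*Proof.* Let $y=\cos D\omega$ with $|y|\le1/6$, and let $d_H$ be the distance in $H$. The matrix $(y^{d_H(u,v)})_{u,v}$ has off-diagonal absolute row sums at most $\sum_{t\ge1}3\cdot2^{t-1}6^{-t}=3/4$. It is thus the Gram matrix of unit vectors $w_u$, and its norm is at most $7/4$.

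For the node $i$ at distance $t$ from $u$ on the path $uv$, define the unit vector
$$w_i=\frac{\sin((D-t)\omega)\,w_u+\sin(t\omega)\,w_v}{\sin D\omega}=\cos(t\omega)\,w_u+\sin(t\omega)\,z,\qquad z=\frac{w_v-yw_u}{\sin D\omega}.$$
The first expression does not depend on which endpoint is called $u$. Let $G_{ij}=\langle w_i,w_j\rangle$. For every $x$,
$$\sum_i\langle w_i,x\rangle^2\le\tfrac{72}{35}\cdot3D\sum_{u\in H}\langle w_u,x\rangle^2\le11D\|x\|^2.$$
Since $11D\le2n\delta^2/L^2$, property 2 holds.

If $i$ and $j$ lie on a common path, then $G_{ij}=\cos(\mathrm{dist}(i,j)\,\omega)$. Otherwise, describe $j$ by $u',v',t',z'$, and label the endpoints so that
$$\mathrm{dist}(i,j)=t+Dg+t',\qquad g=d_H(u,u').$$
If $t>0$, bipartiteness and minimality of this route force $d_H(v,u')=g+1$, so $z\perp w_{u'}$. Likewise $z'\perp w_u$ if $t'>0$. If both are positive, then $d_H(v,v')\in\{g,g+2\}$ and
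$$\langle z,z'\rangle=\frac{y^{d_H(v,v')}-y^{g+2}}{1-y^2}\in\{y^g,0\}.$$
Hence $G_{ij}$ equals $y^g\cos((t-t')\omega)$ or $y^g\cos(t\omega)\cos(t'\omega)$, and the case does not depend on $\omega$. These formulas extend $G$ to all $\omega$ and give property 1 with $J=1$. ∎

### F.2 Main Proof

Let $S$ be maximal with $\lambda_S\le L$, and put $\Lambda=\lambda_S/2\ge L/8$ and $a=\ell/2$. The mask of Lemma 6 serves at every scale. Lemma 3 gives a polynomial $Q$ with $|\mu Q|\le2e^{3R/D}$ on all of $[0,\Lambda]$. Moreover, $P=1-(\lambda+\mu)Q$ satisfies $|P|\le2\epsilon$ on $[0,a]$.

The Green function of $[0,\Lambda]$ at $\lambda=\Lambda\sin^2t$ is $2|\mathrm{Im}\,t|\le2\sqrt{|\lambda|/\Lambda}$. By Bernstein–Walsh, for every complex $\lambda$,
$$|\mu Q(\lambda)|\le2\exp\big(3R/D+2T\sqrt{|\lambda|/\Lambda}\big).$$

Suppose $\theta=T/N(L)\le1/512$, and let $\sigma=\frac12\log(1/\theta)\ge2$. The entire function $F(w)=P(-a\sinh^2w)$ is periodic in $\mathrm{Im}\,w$, so it is bounded on the strip $0\le\mathrm{Re}\,w\le\sigma$. On the left edge, $|F|\le2\epsilon$. On the right edge, $|\sinh w|\le e^\sigma$, so
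$$\log|F|\le B:=\log(5a/\mu)+2\sigma+3R/D+2Te^\sigma\sqrt{a/\Lambda}.$$

At $w_0=\operatorname{arsinh}\sqrt{\mu/a}\le\sqrt{\mu/a}\le1$, we have $F(w_0)=1$. Hadamard's three-lines theorem gives
$$0\le(1-w_0/\sigma)\log(2\epsilon)+(w_0/\sigma)B.$$
Since $a\ge2\mu$ and $\sigma\ge2$, it follows that
$$\frac12\log\frac1{2\epsilon}\le3+\sqrt{8\theta}\,\log\frac1\epsilon+\frac{3R}{\sigma D}\sqrt{\frac{2\mu}\ell}.$$
Using $\sqrt{8\theta}\le1/8$ and $\log(1/\epsilon)\ge20$, we obtain $R\ge\sigma DN(\ell)/34$. This is the stated lower bound.

For the upper bound, expansion implies that balls of radius $t$ in $H$ contain at least $\min\{e^{ct},|H|\}$ vertices. Hence $r_\ell=O(D\log(2L/\ell))$ and $\Delta=O(D\log(2L/\delta))$. Since $\sqrt\delta\log(2L/\delta)=O(\sqrt\ell\log(2L/\ell))$, Theorem 1 with $\lambda=\ell$ gives $R=O(DN(\ell)\log(2L/\ell))$. ∎
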